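# Teleportation with a Short Seed Needs Polynomially Many Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Teleportation (Takezawa & Stich, 2025) trains a model on $n$ nodes while activating only a few, and its cost does not grow with $n$. To avoid a coordinator, the active nodes are drawn from a seed shared before training. We determine how long this seed must be. Let $K=Lr_0/\varepsilon$, where $L$ is the smoothness, $r_0$ the initial gap and $\varepsilon$ the target squared gradient norm. For $N$ between a polynomial in the problem parameters and a small power of $n$, a method that activates $N$ nodes in total needs
$$\Theta\big((1+K/\log N)\log n\big)$$
bits. Inverting this formula, an $s$-bit seed forces $n^{\Theta(K/s)}$ nodes to be activated. The lower bound holds for every method, even if each activated node reveals its entire loss function and computation and communication are unlimited. It extends, again tightly, to methods that choose nodes adaptively from a seeded pool. We also show that Teleportation keeps its iteration complexity with $\mathcal O(K\log n)$ bits when $n$ is large.

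## 1 Introduction

Gossip averaging slows down as the network grows. Takezawa & Stich (2025) avoided this with Teleportation, which keeps $k$ copies of the model and moves them to $k$ random nodes at every iteration. When $n$ is large, neither $k$ nor the number of iterations needs to depend on $n$, so almost all nodes are never activated.

Such a guarantee requires randomness, since a fixed small set of nodes may be unrepresentative. The nodes must also agree on who is active, and Takezawa & Stich suggest that they share a seed in advance. Their analysis, however, assumes a fresh sample at every iteration. For convex losses the distinction is minor, because one pairwise independent sample of $\mathcal O(\log n)$ bits is enough (Remark 1).

This leads to our question: *how long must the shared seed be for the number of activated nodes to stay small in nonconvex learning?*

We answer it up to constant factors. One draw of $\Theta(\log n)$ bits supports the progress of $\Theta(\log N)$ gradient descent steps, and no method can make it last longer. The lower bound constructs losses whose stationary points encode the identities of the nodes used to find them. Each identity rules out most seeds, until the remaining seeds give access only to uninformative nodes. The upper bound is attained by Teleportation with a different sampler.

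**Note:** Our results concern worst-case smooth losses. They are consistent with the theorems of Takezawa & Stich, and they do not show that a cryptographic generator fails on efficiently computable losses.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $[t]_0^1=\min\{1,\max\{0,t\}\}$. $H$ is Shannon entropy in bits. The symbols $c,C$ and all hidden constants are positive and universal.

## 2 Preliminary

**Problem Setting:** Node $j$ holds $f_j:\mathbb R^d\to\mathbb R$, and $f=\frac1n\sum_j f_j$. The dimension is unrestricted and training starts at $0$. The parameters $L,r_0,\zeta,\varepsilon$ are positive.

**Assumption 1.** $f(0)-\inf f\le r_0$.

**Assumption 2.** Every $\nabla f_j$ is $L$-Lipschitz.

**Assumption 3.** Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 4.** $\frac1n\sum_j\|\nabla f_j(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

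We put $K=Lr_0/\varepsilon$ and $v_k=\sigma^2+(1-\frac{k-1}{n-1})\zeta^2$.

**Teleportation:** Let $W$ be a doubly stochastic $k\times k$ matrix with $\|W-\frac1k\mathbf 1\mathbf 1^\top\|_2^2\le1-p_k$, where $p_k\in(0,1]$. The model copies are the columns of $Z^t$, and their average is $\bar z^t$. The update is
$$Z^{t+1}=(Z^t-\eta G^t)W^\top,\qquad Z^0=0,$$
where column $a$ of $G^t$ is a stochastic gradient of node $i_{t,a}$ at column $a$ of $Z^t$. We call $(i_{t,a})$ the *schedule*. In the *original schedule*, $(i_{t,1},\dots,i_{t,k})$ is a uniform tuple of distinct nodes, independently for each $t$.

**Proposition 1 (Takezawa & Stich, 2025, Theorem 1).** Under Assumptions 1–4, with the original schedule and a suitable $\eta$, the time average of $\mathbb E\|\nabla f(\bar z^t)\|^2$ is at most $\varepsilon$ after
$$T=\mathcal O\left(K\left(\frac{v_k}{k\varepsilon}+\sqrt{\frac{v_1(1-p_k)}{p_k\varepsilon}}+\frac1{p_k}\right)\right)\tag{1}$$
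iterations.

**Seeded Methods:** For $1\le N\le P\le n$, an *$(N,P)$-method* has three steps.

1. It draws a *pool* $\mathbf Q\subseteq[n]$ with $|\mathbf Q|\le P$, from a law that does not depend on the losses.
2. It activates at most $N$ distinct nodes of the pool. An activated node reveals its whole function $f_j$. Each choice may depend on everything seen so far and on unlimited private randomness.
3. It outputs a point $\hat x$ by an arbitrary measurable rule.

The method is *$\varepsilon$-accurate* if $\Pr[\|\nabla f(\hat x)\|^2\le\varepsilon]\ge3/4$ on every instance satisfying Assumptions 1–4. It has *seed length $s$* if $\mathbf Q$ is a function of $s$ fair bits, in which case $H(\mathbf Q)\le s$.

Teleportation with a shared seed is such a method with $P=N=\min\{kT,n\}$. So is any variant with another topology, momentum, local steps or variance reduction. Taking $P>N$ covers selection among sampled candidates, as in Cho et al. (2020).

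## 3 Main Results

We state the lower bound in Sec. 3.1, analyze Teleportation with a short seed in Sec. 3.2, and combine the two in Sec. 3.3. The proofs are in Appendices A–C.

### 3.1 Lower Bound on the Seed Length

**Theorem 1.** Let $\Gamma=NK(1+\varepsilon/\zeta^2)\ln n$. Suppose that $K\ge C$ and $n/P\ge\Gamma^{170}$. Then every $\varepsilon$-accurate $(N,P)$-method satisfies
$$H(\mathbf Q)\ge c\left(1+\frac K{\log\Gamma}\right)\log\frac nP .$$
This holds even when $\sigma=0$.

The bound counts only the entropy of the unordered pool, so randomizing the order of activation does not help. The heterogeneity enters the bound only inside a logarithm, so the obstruction is present even when $\zeta^2\ll\varepsilon$.

The proof has two parts. The first turns a search problem into a smooth function. Solutions of the search problem are built in stages, each combining two earlier solutions, and a stage costs $\mathcal O(\varepsilon/L)$ in function value. With $\ell$ stages we can therefore force a stationary point to encode a word of length $2^\ell$.

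The second part makes this word a fingerprint. Nodes hold noisy copies of a secret. A word of length $\mathrm{poly}(\Gamma)$ that correlates with the secret identifies an activated node. The next secret is indexed by the nodes identified so far, and it is withheld from all nodes that often share a pool with them. Each identification costs $\mathcal O(\log\Gamma)$ stages and reduces the probability of the consistent pools by a factor $\sqrt{n/P}$.

### 3.2 Convergence Analysis of Teleportation with a Short Seed

Divide the iterations into windows of length $T_0$. A schedule is *$T_0$-windowed* if different windows are independent and every pair of indices within a window has the same joint law as in the original schedule.

**Theorem 2.** Suppose that Assumptions 1–4 hold. Let $T=RT_0$ and $h=\eta LT_0$, and suppose that $h\ge1$ and $\eta L\le p_ke^{-h}/8$. Then every $T_0$-windowed schedule gives
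$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar z^t)\|^2\le\frac{8r_0}{\eta T}+185e^{2h}\left(\frac{h\eta Lv_k}{k}+\frac{\eta^2L^2v_1(1-p_k)}{p_k}\right).$$
Moreover, some $T_0$-windowed schedule takes at most $((nkT_0)^2+1)^R$ values.

For $K\ge1$, take $h=1$ and $R=\lceil16K\rceil$, and let $T_0$ be a large constant multiple of the inner parenthesis in Eq. (1), rounded up. This recovers Proposition 1 for every $k$ and every topology, using $\mathcal O(K\log(nT_0))$ bits of entropy. For $k\le\sqrt n$, the original schedule uses $\Theta(kT\log n)$ bits.

### 3.3 Optimal Trade-off between Seed Length and Number of Nodes

Longer windows save randomness at the price of the factor $e^{2h}$, which must be offset by activating more nodes. Theorem 1 shows that this exponential price is unavoidable.

**Theorem 3.** Let $\Gamma_0=K(1+v_1/\varepsilon)(1+\varepsilon/\zeta^2)\ln n$. Suppose that $K\ge C$ and $\Gamma_0^2\le N\le P\le n/N^{340}$. The least seed length of an $\varepsilon$-accurate $(N,P)$-method is
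$$\Theta\left(\left(1+\frac K{\log N}\right)\log\frac nP\right).$$
The upper bound is attained by Teleportation with at most $N$ stochastic gradients in total.

**Corollary 1.** Suppose that the seed determines the activated nodes ($P=N$), that $K\ge C$, and that
$$C\max\{K,\log n\}\le s\le \frac{K\log n}{C\log\Gamma_0}.$$
The least $N$ for which an $\varepsilon$-accurate method with seed length $s$ exists is $n^{\Theta(K/s)}$.

Thus a constant number of bits per gradient descent step forces polynomially many nodes to be activated. Reducing their number to $\mathrm{poly}(\Gamma_0)$ takes $\Theta(\log n/\log\Gamma_0)$ bits per step.

**Remark 1.** Nonconvexity is essential. Suppose every $f_j$ is convex, and run gradient descent with step $1/L$ on the average loss of $N$ pairwise independent uniform nodes. The update map is nonexpansive, so the root mean square distance from gradient descent on $f$ grows by at most $\zeta/(L\sqrt N)$ per step. Since $\mathcal O(K)$ steps are enough, $N=\mathcal O(1+K^2\zeta^2/\varepsilon)$ nodes and $\mathcal O(\log(nN))$ bits suffice.

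## 4 Related Work

**Decentralized Learning:** Lu & De Sa (2021), Yuan et al. (2022) and Tyurin & Richtárik (2024) proved lower bounds on iterations or time for a given network. Takezawa et al. (2026) refined the topology dependence of Decentralized SGD. These works treat randomness as free.

**Randomness in Finite Sums:** Woodworth & Srebro (2016) and Emmenegger et al. (2021) separated deterministic from randomized methods for convex and nonconvex sums, respectively. They count oracle calls and compare no randomness with unlimited randomness. We count distinct nodes, allow unlimited access to each, and determine the trade-off between these extremes.

**Reusing Randomness:** The closest result is that of Hoza & Klivans (2018), who run a $b$-bit estimator on $K$ adaptively chosen inputs. In dimension $d$ they use about $b+\mathcal O(K\log(d+1))$ bits, with error growing in $d$. They prove lower bounds of about $b+\Omega(K)$ for methods that call the estimator once per input, and $\Omega(bK)$ for methods that also leave its answers unmodified. We share their strategy of repeatedly shrinking the set of consistent seeds. Their adversary sees each answer before choosing the next input. Our losses are fixed in advance, and our multiplicative bound allows arbitrary processing.

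**Fingerprinting:** Fingerprinting codes are due to Boneh & Shaw (1998), and our correlation test is of the kind used by Bun et al. (2014) and Dwork et al. (2015). Hardt & Ullman (2014) and Steinke & Ullman (2015) repeatedly identify and exclude sample points in adaptive data analysis. Livni (2022) applied such attacks to gradient queries. We place the whole attack inside one smooth objective whose components the method can inspect. This requires tracing keys that are accurate for most nodes but reveal little to any $N$ of them.

**Other Tools:** Chains whose gradient contributions have a common sign appear in Carmon et al. (2020). Our two-out-of-three error correction follows von Neumann (1956). Small sample spaces with prescribed marginals are due to Koller & Megiddo (1994).

## 5 Conclusion and Limitation

We determined the seed length needed to find a stationary point while activating few nodes. Teleportation can use much less randomness than its original schedule, and with long windows it attains the optimal trade-off.

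**Limitation:** The hard instances have very large dimension, and we did not optimize the exponents 170 and 340. The bounds are not shown to match for $N<\Gamma_0^2$, which includes constant $N$ as $n\to\infty$, or for $N$ close to $n$. Adaptive selection is covered only within a pool drawn independently of the losses. Unrestricted adaptive selection with limited total randomness remains open.

## A Proof of Theorem 1

### A.1 Notation

Fix an integer $J\ge1$. Let $D=2\cdot9^J$ and $\mathcal A=\{0,1,\dots,n\}$. Elements of $[D]$ are *coins* and elements of $\mathcal A$ are *symbols*. The *trees* of height $l\le J$ are defined by
$$\mathcal T_0=\{\bullet\},\qquad\mathcal T_l=\mathcal T_{l-1}\times\mathcal T_{l-1}\times[D]\times\mathcal A.$$
We write a tree of positive height as $(u,\alpha)$ and call $u=(z,z',i)$ its *stem*. A tree is *proper* if all its coins are distinct.

A *margin* is a function $\mu$ from trees to $[0,1]$ with $\mu(\bullet)=1$. It is *extendable* if every stem satisfies
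$$\max_\alpha\mu(z,z',i,\alpha)\ge\min\{\mu(z),\mu(z')\}.$$
For margins $\mu,\mu_1,\dots,\mu_n$, let
$$\Delta=\max_u\frac1n\sum_j\max_\alpha\big(\mu_j(u,\alpha)-\mu(u,\alpha)\big)^2 .$$

### A.2 From Trees to Smooth Functions

**Lemma 1.** There are a Euclidean space, a function $F_\mu$ on it for every margin $\mu$, and a randomized decoder independent of $\mu$, such that the following hold with a universal $C_0\ge1$.

(a) $F_\mu$ is $C_0$-smooth, $F_\mu(0)=0$ and $F_\mu\ge-C_0J$.

(b) $\frac1n\sum_j\|\nabla F_{\mu_j}(y)-\nabla F_\mu(y)\|^2\le C_0J^3\ln^2(n+1)\,\Delta$ for all $y$.

(c) If $\mu$ is extendable and $\|\nabla F_\mu(y)\|\le1/400$, then with probability at least $1/5$ the decoder maps $y$ to a proper $z\in\mathcal T_J$ with $\mu(z)>0$.

*Proof.* **Construction.** Define *cells* by $\mathcal B_0=\{*\}$ and $\mathcal B_l=\mathcal B_{l-1}^3\times[D]$. Let $\mathcal Z_*=\{\bullet\}$, and for $B=(B_1,B_2,B_3,i)$ let
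$$\mathcal Z_B=\bigcup_{1\le a<b\le3}\mathcal Z_{B_a}\times\mathcal Z_{B_b}\times\{i\}\times\mathcal A .$$
A point $y$ has one block $y_B\in\mathbb R^{\mathcal Z_B}$ for each cell of height $1,\dots,J$. We fix $y_*=1$. Writing $|\cdot|$ for the standard norm, we use the Euclidean norm
$$\|y\|^2=\sum_{l=1}^J\|y_l\|^2,\qquad\|y_l\|^2=\mathbb E_{B\in\mathcal B_l}|y_B|^2,$$
where $B$ is uniform. Its children $B_1,B_2,B_3$ are then independent and uniform.

Let $\beta=2(J+1)\ln(n+1)$. For $z\in\mathcal T_l$ and any stem $u$, put
$$\nu(z)=\big[(J+1)\mu(z)-(J-l)\big]_0^1,\qquad
\kappa(u,\alpha)=\left(\frac{e^{\beta\mu(u,\alpha)}}{\sum_{\alpha'}e^{\beta\mu(u,\alpha')}}\right)^{1/2}.$$
For $u=(z,z',i)$, let $\gamma(u,\alpha)=\nu(z)\nu(z')\kappa(u,\alpha)$. For $v\in\mathbb R^{\mathcal Z_{B_a}}$ and $v'\in\mathbb R^{\mathcal Z_{B_b}}$, define $v\star v'\in\mathbb R^{\mathcal Z_B}$ by
$$(v\star v')(z,z',i,\alpha)=\gamma(z,z',i,\alpha)\,v(z)\,v'(z'),$$
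with all other entries zero. Since $\sum_\alpha\gamma(u,\alpha)^2\le1$, we have $|v\star v'|\le|v||v'|$. Define
$$U_B=40\sum_{z\in\mathcal Z_B}(1-\nu(z))y_B(z)^2-\sum_{a<b}\langle y_B,y_{B_a}\star y_{B_b}\rangle,\qquad U=\sum_{l=1}^J\mathbb E_{B\in\mathcal B_l}U_B .$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$. Obtain $\tilde U_B$ and $\tilde U$ by replacing each block $v$ with $\chi(|v|^2)v$. This replacement and its first two derivatives are bounded by universal constants. Let $\Pi$ project each block onto $\{v\ge0,\ |v|\le1\}$, and set
$$F_\mu(y)=\tilde U(y)+\frac\lambda2\|y-\Pi y\|^2,$$
with a universal $\lambda$ chosen below.

**Part (a).** Regard $\tilde U_B$ as a function of four separate arguments $y_B,y_{B_1},y_{B_2},y_{B_3}$, numbered $0$ to $3$. Its value and first two derivatives are bounded by universal constants. For our inner product, the gradient block at $B\in\mathcal B_l$ is
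$$\nabla_B\tilde U=\partial_0\tilde U_B+\sum_{a=1}^3\mathbb E_{B'\in\mathcal B_{l+1}}\big[\partial_a\tilde U_{B'}\mid B'_a=B\big],\tag{2}$$
where the sum is absent for $l=J$. By Jensen's inequality, there is a universal $C_1$ such that
$$\|\nabla_l\tilde U(y)\|\le C_1,\qquad\|\nabla_l\tilde U(y)-\nabla_l\tilde U(y')\|\le C_1\sum_{|l'-l|\le1}\|y_{l'}-y'_{l'}\|.\tag{3}$$
Take $\lambda=1200C_1(C_1+1)$. Then $F_\mu$ is $(3C_1+\lambda)$-smooth. The other two claims hold because each $\tilde U_B$ is bounded and vanishes when $y_B=0$.

**Part (b).** The derivative of $\kappa(u,\cdot)$ with respect to $\mu(u,\cdot)$ in a direction $q$ has norm $\frac\beta2\sqrt{\mathrm{Var}_{\alpha\sim\kappa^2}(q_\alpha)}\le\frac\beta2\|q\|_\infty$. Let $\dot\nu_j,\dot\gamma_j$ be the changes in $\nu,\gamma$ when $\mu$ is replaced by $\mu_j$. For all $z$ and $u$, it follows that
$$\frac1n\sum_j\dot\nu_j(z)^2\le\beta^2\Delta,\qquad\frac1n\sum_j|\dot\gamma_j(u,\cdot)|^2\le9\beta^2\Delta.\tag{4}$$
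Consider a term $\langle w,v\star v'\rangle$ with $|w|,|v|,|v'|\le2$. The squared change of its gradient in $w$ is
$$\sum_{z,z'}v(z)^2v'(z')^2\,|\dot\gamma_j(z,z',i,\cdot)|^2.$$
By Cauchy–Schwarz, the squared change of its gradient in $v$ is at most
$$\sum_z|w(z,\cdot,i,\cdot)|^2\sum_{z'}v'(z')^2\,|\dot\gamma_j(z,z',i,\cdot)|^2,$$
and $v'$ is symmetric. The gradient of the quadratic term changes by $-80\dot\nu_j(z)w(z)$ in coordinate $z$. The vectors $w,v,v'$ do not depend on $j$, so by Eq. (4) each change has mean square $\mathcal O(\beta^2\Delta)$ over $j$. The chain rule, Eq. (2) and Jensen's inequality give the same bound for each height. Summing over the $J$ heights proves (b).

**Part (c).** Let $x=\Pi y$ and $e=\nabla U(x)+\lambda(y-x)$, and note that $\nabla U(x)=\nabla\tilde U(x)$. Eq. (3) gives $\lambda\|y_l-x_l\|\le C_1+1$, and hence
$$\|e_l\|\le\frac1{400}+\frac{3C_1(C_1+1)}\lambda=\frac1{200}.\tag{5}$$
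All blocks of $x$ are nonnegative and have norm at most one. Therefore Eq. (2) reads
$$\nabla_BU(x)=80(1-\nu)x_B-h_B,$$
where the product is entrywise, $|h_B|\le3+6=9$, and $h_B\ge x_{B_a}\star x_{B_b}\ge0$ entrywise for all $a<b$. For every $q\ge0$ with $|q|\le1$, the projection satisfies $\langle y_B-x_B,q-x_B\rangle\le0$. Thus
$$\langle h_B-80(1-\nu)x_B,\ q-x_B\rangle\le|e_B|\,|q-x_B|.\tag{6}$$

Write $x_B=x_B^++x_B^-$, where $x_B^+$ is the restriction to $\{\nu\ge1/2\}$. Call $B$ *solved* if $|x_B^+|\ge1/2$. The cell $*$ is solved. We claim that $B\in\mathcal B_l$ is solved whenever $|e_B|\le1/25$ and two of its children $B_a,B_b$, with $a<b$, are solved.

Taking $q=x_B^+$ in Eq. (6) gives $40|x_B^-|^2\le(9+1/25)|x_B^-|$, so $|x_B^-|\le1/4$. Suppose that $B$ is not solved. Then $|x_B|\le3/4$.

Let $t$ be the restriction of $x_{B_a}^+\star x_{B_b}^+$ to $\{\nu=1\}$. If $\nu(z),\nu(z')\ge1/2$, extendability gives a symbol $\alpha$ with
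$$(J+1)\mu(z,z',i,\alpha)\ge J-l+3/2.$$
Every symbol with $\nu<1$ has a margin smaller by at least $1/(2(J+1))$. Its weight $\kappa^2$ is therefore smaller by a factor of at least $n+1$. Hence the symbols with $\nu=1$ carry at least half of the total weight, and
$$|t|^2\ge\tfrac12\,|\nu x_{B_a}^+|^2\,|\nu x_{B_b}^+|^2\ge\tfrac1{512}.$$
Now take $q=x_B+t/(4|t|)$ in Eq. (6). Since $h_B\ge t\ge0$ and $(1-\nu)t=0$, we obtain $|t|\le|e_B|\le1/25$. This contradiction proves the claim.

Let $\delta_l$ be the fraction of unsolved cells in $\mathcal B_l$. The claim, Eq. (5) and Markov's inequality give $\delta_l\le3\delta_{l-1}^2+1/64$. Since $\delta_0=0$, we have $\delta_l\le1/10$ for all $l$.

The decoder draws $B\in\mathcal B_J$ uniformly and returns $z$ with probability $x_B(z)^2$, failing otherwise. The cell $B$ contains $(3^J-1)/2$ independent coins, which are distinct with probability at least $15/16$. In that case all trees in $\mathcal Z_B$ are proper. Since $\nu(z)\ge1/2$ implies $\mu(z)>0$, the decoder succeeds with probability at least $(\frac9{10}-\frac1{16})\frac14>\frac15$. ∎

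### A.3 Fingerprinting Margins

Since $\Gamma\ge K\ge C$, we may assume that $\Gamma$ exceeds any fixed constant and that $\Gamma\ge4N$. Choose $M=2^\ell\in[\Gamma^{26},2\Gamma^{26})$, and set
$$\rho=\sqrt{P/n}\le\Gamma^{-85},\qquad m=\left\lfloor\frac{K}{(800C_0)^2(\ell+2)}\right\rfloor,\qquad J=m(\ell+2).$$
In this subsection we assume $m\ge1$.

**Light nodes.** For $g\subseteq[n]$, let $\pi(g)=\Pr[g\subseteq\mathbf Q]$. Node $b$ is *light for $g$* if $\pi(g\cup\{b\})\le\rho\,\pi(g)$, and *heavy* otherwise. Since $\sum_b\pi(g\cup\{b\})\le P\pi(g)$, at most $P/\rho=\rho n$ nodes are heavy for any $g$.

**Data.** A *letter* is a triple $\omega=(g,i,\alpha)$ with $|g|\le m$, $i\in[D]$ and $\alpha\in\mathcal A$. Let $I_b(\omega)$ indicate that $b$ is light for $g$. For every letter and all $b,j\in[n]$, draw independent standard Gaussians $\theta(\omega)$, $\phi_b(\omega)$ and $\psi_{bj}(\omega)$. The *data of node $j$* are the following functions of the letter:
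$$\theta_j=I_j\cdot(\theta+\Gamma^{-3}\phi_j),\qquad\phi_{bj}=\phi_b+\Gamma^6\psi_{bj}\quad(b\in[n]).$$
A *word* $w$ is a list of letters, and $\langle X\rangle_w$ is the average of $X$ over that list. Define the accuracy and the scores of $w$ by
$$\mathrm{acc}(w)=\langle\theta\rangle_w,\qquad\mathrm{sc}_b(w)=\Gamma^4\langle I_b\phi_b\rangle_w .$$

**Margins.** Improper trees have margin $1$. A proper tree whose height is divisible by $\ell+2$ is a *certificate* and carries a set $g(z)$, starting from $g(\bullet)=\emptyset$. Every other proper tree carries a word $w(z)$, each letter of which has a certificate as its *source*. For a proper tree $(z,z',i,\alpha)$ of height $l$, there are three cases modulo $\ell+2$.

- **Label step** ($l\equiv1$). The tree carries the single letter $(g(z),i,\alpha)$, with source $z$.
- **Join step** ($l\equiv2,\dots,\ell+1$). The tree carries the concatenation of $w(z)$ and $w(z')$.

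In these two cases, the margin of a tree carrying $w$ is the minimum of $[\mathrm{acc}(w)-1]_0^1$ and the margins of the sources of $w$.

- **Tracing step** ($l\equiv0$). Here $w=w(z)$ has $M$ distinct letters.
  - *Accusation.* Suppose $\alpha=b\in[n]$ and $I_b=1$ on some letter of $w$. Let $z_0$ be the source of the first such letter. The tree carries $g(z_0)\cup\{b\}$ and has margin
  $$\min\{\mu(z_0),\ [\mathrm{sc}_b(w)-1]_0^1\}.$$
  - *Acquittal.* For every other $\alpha$, including $0$, let $z_0$ be the source of the first letter. The tree carries $g(z_0)$ and has margin
  $$\min\{\mu(z_0),\ [\mathrm{acc}(w)-1]_0^1,\ [3-\max_b\mathrm{sc}_b(w)]_0^1\}.$$

This defines $\mu$. The sets, words and sources do not depend on the Gaussians. Define $\mu_j$ in the same way, with $\theta_j$ and $\phi_{bj}$ in place of $\theta$ and $\phi_b$. It depends only on the data of node $j$.

**Lemma 2.** There is an event $\mathcal G$ of probability at least $0.99$ on which all the Gaussians have absolute value at most $\Gamma$, the margin $\mu$ is extendable, and $\Delta\le2\Gamma^{-4}$.

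*Proof.* Since $m+1\le J\le K$ and $K\ln n\le\Gamma$, there are at most $(n+1)^{m+1}D\le e^{3\Gamma}$ letters and at most $e^{4\Gamma}$ Gaussians. Call $j$ *noisy for $w$* if $\max_b|\langle I_b\psi_{bj}\rangle_w|>\Gamma^{-12}$. Let $\mathcal G$ be the intersection of three events.

1. All Gaussians are at most $\Gamma$ in absolute value. This fails with probability at most $2e^{4\Gamma-\Gamma^2/2}$.
2. For each $(g,i)$, some $\alpha$ has $\theta(g,i,\alpha)\ge2$. This fails with probability at most $e^{3\Gamma}0.98^n$.
3. Every word of $M$ distinct letters has fewer than $M^2$ noisy nodes. For a fixed word, nodes are noisy independently, each with probability at most $2ne^{-\Gamma^2/2}\le n^{-2}$. So this fails with probability at most $e^{3\Gamma M}n^{-M^2}$.

For large $\Gamma$, the three bounds sum to less than $0.01$.

Extendability is immediate for stems of improper trees. At a label step, it follows from the second event. At a join step, the new accuracy is the mean of the two old ones. At a tracing step, choose $\alpha=b$ if some $\mathrm{sc}_b(w)\ge2$, and $\alpha=0$ otherwise.

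To bound $\Delta$, fix a stem $u$ of a proper tree and unfold the definitions of $\mu(u,\alpha)$ for all $\alpha$. They involve the current word, at most $M$ sources, and at most $m$ earlier words for each source. At a label step the current word varies with $\alpha$, but its set $g$ does not. Hence the scores involved concern at most $Mm+1\le M^2$ words, and the accuracies involve at most $M^3$ sets $g$.

The fraction of nodes that are noisy for one of these words or heavy for one of these sets is at most
$$M^4/n+M^3\rho\le\Gamma^{-4}.$$
For every other node, each accuracy changes by at most $\Gamma^{-3}\Gamma=\Gamma^{-2}$, and each score changes by at most $\Gamma^4\Gamma^6\Gamma^{-12}=\Gamma^{-2}$. Minima, maxima and clipping preserve this bound. Since margins lie in $[0,1]$, we get $\Delta\le2\Gamma^{-4}$. ∎

**Lemma 3.** Fix $Q$ with $\Pr[\mathbf Q=Q]>\rho^m$. Suppose a randomized procedure adaptively reads the data of at most $N$ nodes of $Q$. The probability that $\mathcal G$ holds and the procedure returns a proper $z\in\mathcal T_J$ with $\mu(z)>0$ is at most $0.01$.

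*Proof.* Fix the procedure's randomness. For $S\subseteq Q$ with $|S|\le N$, let $z_S$ be its output when it is made to fail on requesting a node outside $S$. Then $z_S$ is a function of the data of $S$, and the actual output equals $z_S$ for some $S$.

For fixed $S$, define
$$X_b=\phi_b-\Gamma^{-6}\sum_{j\in S}\psi_{bj},\qquad Y=\Gamma^{-3}\theta-\sum_{b\in S}I_bX_b .$$
At each letter, for $j\in S$ and all $b,b'$, we have
$$\mathrm{Cov}(X_b,\phi_{b'j})=0,\qquad\mathrm{Cov}(X_b,\theta_j)=\Gamma^{-3}I_j\mathbf 1_{b=j},\qquad\mathrm{Cov}(Y,\phi_{b'j})=\mathrm{Cov}(Y,\theta_j)=0.$$
Distinct letters are independent. Thus the Gaussian family $(Y,(X_b)_{b\notin S})$ is independent of $z_S$. Its entries have variance at most $1+2N\le\Gamma$.

If $z_S$ is proper and has height $J$, following the sources $z_0$ down to $\bullet$ passes through $m$ tracing steps. Let $w$ be the word of one of these steps. Given $z_S$, the variables $\langle Y\rangle_w$ and $\langle I_bX_b\rangle_w$ for $b\notin S$ are centered Gaussians with variance at most $\Gamma/M$. Each exceeds $\Gamma^{-4}/2$ in absolute value with probability at most $2e^{-\Gamma^{17}/8}$. Over all $S$, there are at most $m(n+1)^{N+1}=e^{\mathcal O(\Gamma)}$ such variables. So with probability at least $0.99$, none exceeds this threshold.

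Suppose that this event and $\mathcal G$ both hold. Then $|\phi_b-X_b|\le N\Gamma^{-5}\le\Gamma^{-4}/2$ at every letter. Each of the $m$ words therefore satisfies
$$\mathrm{sc}_b(w)\le1\quad(b\notin S),\qquad\sum_{b\in S}\mathrm{sc}_b(w)\ge\Gamma\,\mathrm{acc}(w)-N .$$
By the second inequality, $\mathrm{acc}(w)>1$ forces some score above $3$, so an acquittal has margin zero. By the first, accusing a node outside $S$ also has margin zero.

Hence $\mu(z_S)>0$ requires all $m$ steps to accuse nodes of $S$. Each accused node is light for the preceding set, so $\pi(g(z_S))\le\rho^m$. But $g(z_S)\subseteq Q$ implies $\pi(g(z_S))\ge\Pr[\mathbf Q=Q]>\rho^m$, a contradiction. ∎

### A.4 Main Proof

**Case $m\ge1$.** Let $\tau=800\sqrt\varepsilon$, and give node $j$ the loss
$$f_j(x)=\frac{C_0\tau^2}{L}\,F_{\mu_j}\!\left(\frac{Lx}{C_0\tau}\right),$$
with exact gradients. Lemma 1(a) and $J\le K/(800C_0)^2$ give Assumptions 1 and 2.

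Write $y=Lx/(C_0\tau)$, so that $\nabla f_j(x)=\tau\nabla F_{\mu_j}(y)$. On $\mathcal G$, Lemmas 1(b) and 2 give
$$\frac1n\sum_j\|\nabla F_{\mu_j}(y)-\nabla F_\mu(y)\|^2\le\frac{8C_0K^3\ln^2n}{\Gamma^4}\le\frac{8C_0}{\Gamma(1+\varepsilon/\zeta^2)}\le\frac{\min\{1,\zeta^2/\varepsilon\}}{800^2}.$$
The mean minimizes the mean squared distance, so Assumption 4 holds. The same display shows that $\|\nabla f(x)\|^2\le\varepsilon$ implies $\|\nabla F_\mu(y)\|\le1/400$.

Run the method on this random instance, and let $\mathcal E$ be the event that $\mathcal G$ holds and $\|\nabla f(\hat x)\|^2\le\varepsilon$. Accuracy gives $\Pr[\mathcal E]\ge0.99\cdot\frac34$. The method followed by the decoder is a procedure as in Lemma 3. By Lemma 1(c), we therefore have $\Pr[\mathcal E\mid\mathbf Q=Q]\le0.05$ whenever $\Pr[\mathbf Q=Q]>\rho^m$. Pools of probability at most $\rho^m$ thus have total mass at least $1/2$, and
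$$H(\mathbf Q)\ge\frac m2\log_2\frac1\rho .$$

**Case $m=0$.** Take $d=1$, and set $f_j=0$ on the nodes that are heavy for $\emptyset$. For a sign $\iota\in\{\pm1\}$, give all other nodes the derivative $Lx-2\iota\sqrt\varepsilon$, clipped to $[-2\sqrt\varepsilon,2\sqrt\varepsilon]$. The initial gap is at most $2\varepsilon/L\le r_0$, and the heterogeneity is at most $4\varepsilon\rho\le\zeta^2$.

More than half of the nodes are light, so $|f'(x)|^2\le\varepsilon$ implies $\iota x>0$. A pool of probability greater than $\rho$ contains only heavy nodes. Given such a pool, the success probability averaged over $\iota$ is at most $1/2$. The remaining pools must therefore have mass at least $1/2$, and $H(\mathbf Q)\ge\frac12\log_2(1/\rho)$.

In both cases, $H(\mathbf Q)\ge\frac14\max\{1,m\}\log_2(n/P)$. Since $\ell=\mathcal O(\log\Gamma)$, the theorem follows. ∎

## B Proof of Theorem 2

Write $p=p_k$, and let $|X|=(\frac1k\mathbb E\|X\|_F^2)^{1/2}$ for a random $d\times k$ matrix. Fix a window and number its iterates $0,\dots,T_0$. We compare them with the path
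$$y^0=\bar z^0,\qquad y^{t+1}=y^t-\eta\nabla f(y^t),$$
which is independent of the indices in this window. Put
$$A^2=\eta^2\left(\frac{T_0v_k}k+\frac{v_1(1-p)}p\right),\qquad\delta=\tfrac32e^hA .$$

**Lemma 4.** In every window, $\mathbb E\|\bar z^t-y^t\|^2\le\delta^2$ for $0\le t\le T_0$.

*Proof.* Let $E^t=Z^t-y^t\mathbf 1^\top$, and write $G^t-\nabla f(y^t)\mathbf 1^\top=V^t+\Xi^t$. Column $a$ of $V^t$ is $\nabla f_{i_{t,a}}(z_a^t)-\nabla f_{i_{t,a}}(y^t)$, so $|V^t|\le L|E^t|$. Column $a$ of $\Xi^t$ is the sampling error $\nabla f_{i_{t,a}}(y^t)-\nabla f(y^t)$ plus the gradient noise. Then
$$E^t=E^0(W^\top)^t-\eta\sum_{u<t}(V^u+\Xi^u)(W^\top)^{t-u}.$$

Given the earlier windows, each sampling error is a function of one index. Their second moments are therefore the same as under the original schedule. Given the whole schedule, the gradient noises are martingale differences. Hence entries of $\Xi^u$ and $\Xi^{u'}$ are orthogonal in $L^2$ for $u\ne u'$.

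Splitting $\Xi^u$ into its column mean and the remainder, and using the variance formula for sampling without replacement, gives
$$|\Xi^u(W^\top)^j|^2\le v_k/k+(1-p)^jv_1.$$
Thus the total contribution of the $\Xi^u$ to $E^t$ has norm at most $A$.

Let $d_t=|E^t-E^0(W^\top)^t|$. Since $E^0$ has zero column mean, $|E^0(W^\top)^t|\le(1-p/2)^t|E^0|$. Therefore
$$d_t\le A+\frac{2\eta L}p|E^0|+\eta L\sum_{u<t}d_u .$$
The discrete Grönwall inequality and $\eta L\le pe^{-h}/8$ give $d_t\le e^hA+|E^0|/4$.

As $pT_0\ge8$, the initial error of the next window is at most $|E^{T_0}|\le e^hA+|E^0|/2$. The first window has $E^0=0$, so $|E^0|\le2e^hA$ in every window, and $d_t\le\delta$. Finally, $\bar z^t-y^t$ is the column mean of $E^t-E^0(W^\top)^t$. ∎

**Convergence.** Let $\Sigma=\sum_{t<T_0}\|\nabla f(y^t)\|^2$. Smoothness gives
$$f(y^{T_0})\le f(\bar z^0)-\tfrac\eta2\Sigma,\qquad\|\nabla f(y^{t+1})\|\le(1+\eta L)\|\nabla f(y^t)\|.$$
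For each of the last $\lceil1/(\eta L)\rceil\le T_0$ indices $t<T_0$, it follows that $\|\nabla f(y^{T_0})\|\le3\|\nabla f(y^t)\|$. Hence $\|\nabla f(y^{T_0})\|^2\le9\eta L\Sigma$. Smoothness and Young's inequality now give
$$\mathbb Ef(\bar z^{T_0})\le\mathbb Ef(y^{T_0})+\frac{\mathbb E\|\nabla f(y^{T_0})\|^2}{36L}+10L\delta^2\le\mathbb Ef(\bar z^0)-\frac\eta4\mathbb E\Sigma+10L\delta^2 .$$
Sum over the windows and use $h\ge1$. The time average of $\mathbb E\|\nabla f(y^t)\|^2$ is at most $4r_0/(\eta T)+40L^2\delta^2$. By Lemma 4, the time average of $\mathbb E\|\nabla f(\bar z^t)\|^2$ is at most $8r_0/(\eta T)+82L^2\delta^2$. Substituting $\delta$ gives the stated bound.

**Number of values.** Map each possible window of the original schedule to the vector of indicators $\mathbf 1[i_{t,a}=j,\ i_{t',a'}=j']$. This vector has $(nkT_0)^2$ coordinates. By Carathéodory's theorem, its mean is a convex combination of at most $(nkT_0)^2+1$ such vectors. Use that combination as the law of each of the $R$ independent windows. ∎

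## C Proof of Theorem 3 and Corollary 1

**Lower bound.** We have $N\le\Gamma\le N\Gamma_0\le N^2$, so $n/P\ge\Gamma^{170}$. Theorem 1 applies, and $\log\Gamma=\Theta(\log N)$.

**Upper bound.** Take $k=1$ and $p_k=1$, and set
$$h=\tfrac18\ln N,\qquad T_0=\left\lceil3000h^2N^{1/4}(1+v_1/\varepsilon)\right\rceil,\qquad R=\lceil128K/h\rceil,\qquad\eta=\frac h{LT_0}.$$
Since $N\ge\Gamma_0^2$ is larger than any fixed constant, the hypotheses of Theorem 2 hold and
$$T=RT_0=\mathcal O(\Gamma_0N^{1/4}\ln^2N)\le N.$$
Theorem 2 bounds the expected squared gradient norm at a uniformly chosen iterate by $\varepsilon/8$. By Markov's inequality, any $T_0$-windowed schedule succeeds with probability at least $7/8$.

Partition the nodes into $n'\le3nN/P$ groups, each of size at most $\lfloor P/N\rfloor$. A uniform node can be drawn by choosing a group with probability proportional to its size and then choosing a uniform member. Apply the Carathéodory argument of Appendix B to the sequence of groups, and choose the members with independent private randomness. The resulting schedule is $T_0$-windowed. Let the pool be the union of the selected groups, which has at most $P$ nodes. When $P=N$, the groups are singletons and no private choice of nodes is made.

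The sequence of groups takes $V\le((n'T_0)^2+1)^R$ values. Round its probabilities to multiples of $2^{-s}$ summing to one, where $s=\lceil\log_2V\rceil+3$. This changes its law by at most $1/8$ in total variation, so the success probability remains at least $3/4$. Since $T_0\le N\le n/P$,
$$s=\mathcal O\big(R\log(n/P)\big)=\mathcal O\big((1+K/\log N)\log(n/P)\big).$$
This proves Theorem 3. ∎

**Corollary 1.** For a constant $a>0$, let $N=\lfloor n^{aK/s}\rfloor$. If $C$ is large enough in terms of $a$, the assumed range of $s$ gives $\Gamma_0^2\le N\le n^{1/341}$. By Theorem 3, the least seed length for $P=N$ is then $\Theta(\log n+s/a)$.

For a small universal $a$, this exceeds $s$. A method that activates fewer nodes is also an $(N,N)$-method, so no smaller $N$ works. For a large universal $a$, the least seed length is at most $s$, because $s\ge C\log n$. ∎
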